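# Unsaturated dividers in log-affine models for contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical subspace models of Hara, Sei and Takemura, estimation is localized to marginal tables and every divider is saturated. We determine how far saturation can be relaxed, for log-affine models without offsets or structural zeros. Suppose that estimation is localized, that a component has $N$ cells over each level of a divider, and that these levels carry $J$ conditional models which differ even after permuting the cells. For fixed $N$, the least possible dimension of the divider model has order exactly $J^{1/\Omega(N)}$, where $\Omega(N)$ is the number of prime factors of $N$ counted with multiplicity. For a fixed number $r$ of free divider parameters, the largest possible $J$ has order exactly $(\log N)^r$. When all levels differ, saturation is forced if and only if $N\le 3$. For models containing the main effects outside the divider we find the exact maximum of $J$.

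## 1 Introduction

Inference for a reducible hierarchical model can be carried out on the marginal tables of its maximal compact components. Hara, Sei and Takemura (2012) extended this property to their hierarchical subspace models (HSMs), in which the interactions inside each component may be modeled parsimoniously. No such economy is allowed on the dividers, where components overlap: a divider with $J$ levels costs $J-1$ free parameters. Their paper ends by asking whether this saturation is necessary for localization.

The question belongs to the theory of collapsibility. Asmussen and Edwards (1983) and Frydenberg (1990) gave criteria for hierarchical and graphical models. The corresponding notion for exponential families is that of a cut (Barndorff-Nielsen, 1978; Barndorff-Nielsen and Koudou, 1995). Algebraically, a saturated divider gives a toric fiber product of codimension zero (Sullivant, 2007), and Améndola, Kosta and Kubjas (2020) proved the factorization of the maximum likelihood estimator (MLE) for all such products. A binomial cut already shows that saturation is not always necessary (Example 1). To our knowledge, however, no bound has been given on how much of the divider model can be removed.

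In this article we give such bounds, with matching constructions. Suppose that a component has $N$ cells over each level of a divider. Two levels have the same *type* if their conditional models agree up to a permutation of these cells. Let $J(N,r)$ be the largest number of types in a localized model with at most $r$ free divider parameters. Throughout, models have no offsets and no structural zeros. An HSM has at most $r+1$ types. Our main result is that, for every fixed $N\ge2$,
$$J(N,r)=\Theta\big(r^{\Omega(N)}\big)\qquad(r\to\infty).$$
Thus a divider with $J$ types needs on the order of $J^{1/4}$ parameters if $N=16$, and on the order of $J$ if $N=17$. For $N=2^k$ we also obtain the leading constant. In the opposite regime we prove $J(N,r)=\Theta((\log N)^r)$ for every fixed $r$. The equality $J(N,r)=r+1$ holds for all $r$ exactly when $N\le3$.

We reduce these statements to counting polynomials with nonnegative integer coefficients in a multiplicative group of given rank. The upper bounds then use a theorem of Bombieri and Zannier on unlikely intersections and Smyth's bound for the Mahler measure. We apply the former by descending through subtori, as Filaseta, Granville and Schinzel (2008) and Amoroso, Leroux and Sombra (2015) did for greatest common divisors of sparse polynomials. Evaluating factors at $1$ and exchanging the factor $1-t+t^2$ are devices from the theory of relabeled dice (Gallian and Rusin, 1979).

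Section 2 defines localized models and collects the number-theoretic facts that we use. Section 3 gives the reduction to polynomials, the exact bound for models with main effects, and the main theorem. Section 4 treats small and large $N$. Section 5 shows that Markov bases can still be computed locally. Section 6 gives an example and Section 7 some concluding remarks.

## 2 Definitions and notations

### 2.1 Localized log-affine models

We follow the notation of Hara, Sei and Takemura (2012). Let $\mathcal I=[I_1]\times\dots\times[I_m]$ with all $I_j\ge2$. For $D\subset[m]$, let $\mathcal I_D$ be the set of $D$-marginal cells and $F_D$ the space of real functions on $\mathcal I$ depending only on $i_D$. A subspace $L\subset\mathbb R^{\mathcal I}$ containing the constants defines the model $\mathcal M(L)$ of all distributions $p$ with $\log p\in L$. Put $L(D)=L\cap F_D$. We regard the marginal distribution $p_D$ as an element of $F_D$.

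For a simplicial complex $\Delta$, let $H_\Delta=\sum_{D\in\Delta}F_D$. Let $\mathcal C$ be the set of its maximal compact components and $\mathcal S$ the multiset of its dividers (Malvestuto and Moscarini, 2000). We need only two facts about them. Each divider is the intersection of two distinct members of $\mathcal C$, and each $p\in\mathcal M(H_\Delta)$ satisfies $p=\prod_{C\in\mathcal C}p_C/\prod_{S\in\mathcal S}p_S$.

For a table $x$ with positive entries and total $n$, the MLE $\hat p$ is the unique member of $\mathcal M(L)$ such that $\hat p-x/n$ is orthogonal to $L$.

**Definition 1.** $\mathcal M(L)$ is *collapsible* onto $D$ if, on tables with positive entries, $\hat p_D$ is a function of the marginal table $x_D$. It is *localized* along $\Delta$ if $L\subset H_\Delta$ and it is collapsible onto every $C\in\mathcal C$.

We allow real entries. By scale invariance and continuity of the MLE, integer entries give the same notion. Every HSM is localized, by Theorem 1 of Hara, Sei and Takemura (2012). The next lemma is a form of the classical equivalences for collapsibility cited in Section 1.

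**Lemma 1.** *$\mathcal M(L)$ is collapsible onto $D$ if and only if $\log p_D\in L$ for all $p\in\mathcal M(L)$. In that case $\hat p_D$ is the MLE of $\mathcal M(L(D))$ for $x_D$. Collapsibility onto $D$ and $D'$ implies collapsibility onto $D\cap D'$.*

*Proof.* Assume collapsibility, let $p\in\mathcal M(L)$, and put $q=p_D/|\mathcal I_{[m]\setminus D}|$. The tables $p$ and $q$ have the same $D$-marginal, so the MLE $\hat q$ computed from $q$ satisfies $\hat q_D=p_D=q_D$. Thus $\hat q-q$ is orthogonal to both $F_D$ and $L$, and
$$\sum_i\big(\hat q(i)-q(i)\big)\big(\log\hat q(i)-\log q(i)\big)=0.$$
Hence $q=\hat q\in\mathcal M(L)$ and $\log p_D\in L$.

Conversely, if $\log\hat p_D\in L$, then $\hat p_D$ lies in the marginal model $\mathcal M(L(D))$ and solves its likelihood equations. The last assertion follows because $q_{D'}$ is proportional to $p_{D\cap D'}$. ∎

For a localized model we therefore have
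$$\hat p=\frac{\prod_{C\in\mathcal C}\hat p_C}{\prod_{S\in\mathcal S}\hat p_S},\tag{1}$$
where each factor is an MLE computed on its own marginal table.

Fix a localized model, a component $C$ and a divider $S\subset C$. Put $A=C\setminus S$ and $N=|\mathcal I_A|\ge2$. We write cells of $\mathcal I_C$ as $(a,s)$ with $a\in\mathcal I_A$ and $s\in\mathcal I_S$.

**Definition 2.** Levels $s,s'\in\mathcal I_S$ have the same *type* if there is a permutation $\sigma$ of $\mathcal I_A$ such that $p(a\mid s)=p(\sigma a\mid s')$ for all $a$ and all $p\in\mathcal M(L)$. We denote by $J(N,r)$ the supremum of the number of types over all localized models and pairs $S\subset C$ with $|\mathcal I_A|=N$ and $\dim L(S)\le r+1$.

Permutations are factored out because they can be obtained at no cost. For example, the model $\log p=\mu+\delta1_{\{a=s\}}+\delta'1_{\{s=b\}}$ for $N\times N\times N$ tables is localized with $r=0$. Counting without permutations multiplies the number of types by at most $N!$.

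**Example 1.** Let $a,b\in\{0,1\}^k$, $s\in\{0,\dots,k\}$ and $\phi(a,s)=a_1+\dots+a_s$. Consider the submodel
$$\log p(a,s,b)=\mu+\beta s+\delta\phi(a,s)+\delta'\phi(b,s)$$
of the model in which $a$ and $b$ are independent given $s$. The logarithm of $\sum_be^{\delta'\phi(b,s)}=2^{k-s}(1+e^{\delta'})^s$ is affine in $s$, and the same holds for the sum over $a$. By Lemma 1 the model is localized. It has $k+1$ types and one free divider parameter, so the divider is unsaturated for $k\ge2$.

### 2.2 Basic facts on Laurent polynomials

Let $P$ be a nonzero Laurent polynomial in $y=(y_1,\dots,y_d)$, and let $U(P)\subset\mathbb Q^d$ be the span of the differences of its exponents. Newton polytopes add under multiplication, so $U(PQ)=U(P)+U(Q)$. In particular, for any grading of the monomials, factors of a homogeneous polynomial are homogeneous.

For $u\in\mathbb Z^d$ put $P_u(t)=P(t^{u_1},\dots,t^{u_d})$. Given a subspace $W\subset\mathbb Q^d$, choose a basis $w_1,\dots,w_e$ of $W\cap\mathbb Z^d$ and define $P|_W$ by the substitution $y^v\mapsto z^{(v\cdot w_1,\dots,v\cdot w_e)}$. Then $P_u=(P|_W)_c$ for $u=\sum c_iw_i$.

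We write $\Phi_n$ for the $n$-th cyclotomic polynomial. The Mahler measure $\mathsf m(P)$ is the mean of $\log|P|$ over the unit torus. A number $\xi\in\mathbb C^*$ is *nontorsion* if it is not a root of unity. We use five known results.

- **(B)** (Boyd, 1981.) If $P$ has integer coefficients, then $\mathsf m(P)\ge0$. Equality holds exactly when $P$ is, up to sign and a monomial, a product of polynomials $\Phi_n(y^v)$ with $v\ne0$.
- **(La)** (Lawton, 1983.) $\mathsf m(P_u)\to\mathsf m(P)$ as the length of the shortest nonzero integer vector orthogonal to $u$ tends to infinity. For $d=1$, equality holds for all $u\ne0$.
- **(BZ)** (Bombieri and Zannier; see Bombieri, Masser and Zannier, 2007, Theorem 4.1, or Amoroso, Sombra and Zannier, 2017, Theorem 2.2.) Let $P,Q$ be coprime Laurent polynomials over $\mathbb Q$. The vectors $u\in\mathbb Z^d$ for which $P_u$ and $Q_u$ have a common nontorsion root lie in finitely many proper subspaces of $\mathbb Q^d$.
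- **(S)** (Smyth, 1971.) For $f\in\mathbb Z[t]$ with $f(0)\ne0$, put $f^*=t^{\deg f}f(1/t)$. If $f\ne\pm f^*$, then $\mathsf m(f)\ge\log\lambda_0$, where $\lambda_0=1.3247\ldots$ is the real root of $t^3-t-1$.
- **(Lj)** (Ljunggren, 1960.) Let $0<l<n$ and $d=\gcd(l,n)$. Then $1+t^l+t^n$ is irreducible over $\mathbb Q$, or equals $\Phi_3(t^d)$, or is $\Phi_3(t^d)$ times an irreducible polynomial.

## 3 Dimension of the divider model

### 3.1 Slice polynomials

Let $T(a,s)$ be the linear form $\theta\mapsto\theta(a,s)$ on $L(C)$, and let $\Gamma$ be the additive group generated by these forms. It is free abelian of finite rank, so the group ring $\mathbb R[\Gamma]$ is a ring of Laurent polynomials. This does not require $L$ to have a rational basis.

We identify the monomial $y^\gamma$ with the function $\theta\mapsto e^{\gamma(\theta)}$. These functions are linearly independent. Put
$$Z_s=\sum_{a\in\mathcal I_A}y^{T(a,s)}.$$
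For $\theta\in L(C)$, the distribution proportional to $e^\theta$ belongs to $\mathcal M(L)$, and its $S$-marginal is proportional to $Z_s(\theta)$. Lemma 1 gives
$$\big(s\mapsto\log Z_s(\theta)\big)\in L(S)\qquad\text{for all }\theta\in L(C).\tag{2}$$

**Lemma 2.**

1. *Levels $s,s'$ have the same type if and only if $Z_s=y^\gamma Z_{s'}$ for some $\gamma\in\Gamma$.*
2. *For each irreducible $f\in\mathbb R[\Gamma]$, the multiplicity function $s\mapsto\operatorname{ord}_fZ_s$ belongs to $L(S)$.*

*Proof.* By Lemma 1, the conditional distributions of the model are exactly $e^{\theta(a,s)}/Z_s(\theta)$ with $\theta\in L(C)$. So $\sigma$ satisfies Definition 2 if and only if $T(a,s)-T(\sigma a,s')$ does not depend on $a$. This proves part 1.

Let $c\in\mathbb R^{\mathcal I_S}$ be orthogonal to $L(S)$, and put $n_f=\sum_sc_s\operatorname{ord}_fZ_s$. We must show that $n_f=0$. Since $\Gamma$ is countable, we can choose $\eta\in L(C)$ with $\gamma(\eta)\ne0$ for all nonzero $\gamma\in\Gamma$. Let $\partial$ be the derivative in the direction $\eta$, so that $\partial y^\gamma=\gamma(\eta)y^\gamma$.

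By (2), $\sum_sc_s\log Z_s=0$. Differentiating shows that $\sum_fn_f\,\partial f/f$ is constant. If $n_f\ne0$, it follows that $\partial f=gf$ for some $g\in\mathbb R[\Gamma]$. Order $\Gamma$ by $\gamma(\eta)$. Every exponent of $\partial f$ is an exponent of $f$, so comparing largest and smallest exponents shows that $g$ is constant. Then $f$ has a single term and is a unit, a contradiction. ∎

A *slice polynomial of size $N$* is a polynomial $Z(t)$ with nonnegative integer coefficients, $Z(0)\ne0$ and $Z(1)=N$. For any nonzero Laurent polynomial in $t$, write $\operatorname{div}Z=(\operatorname{ord}_\xi Z)_{\xi\in\mathbb C^*}$. The *rank* of a finite set of slice polynomials of size $N$ is the dimension of the affine span of their divisors. Their quotients take the value $1$ at $t=1$ and have no zero or pole at $0$. Hence this is also the rank of the multiplicative group generated by the quotients.

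**Proposition 1.** *$J(N,r)$ is the supremum of the cardinalities of finite sets of slice polynomials of size $N$ with rank at most $r$.*

*Proof.* Take levels $s_1,\dots,s_J$ of different types in a model with $\dim L(S)\le r+1$. By Lemma 2, the integer matrix with rows $(1,\dots,1)$ and $(\operatorname{ord}_fZ_{s_j})_j$ has rank at most $r+1$. So there are at least $J-r-1$ independent integer vectors $c$ such that $\sum c_j=0$ and $\prod Z_{s_j}^{c_j}$ is a unit.

Choose a homomorphism $w:\Gamma\to\mathbb Z$ that is injective on the finite set of differences $T(a,s)-T(a',s')$. Substitute $t^{w(\gamma)}$ for $y^\gamma$ in each $Z_{s_j}$ and divide by the lowest power of $t$. The resulting slice polynomials are distinct by the choice of $w$. Their divisors satisfy the same affine relations $c$, so their rank is at most $r$.

Conversely, let $Z_s(t)=\sum_{a=1}^Nt^{\phi(a,s)}$, $s\in[J]$, be distinct slice polynomials of rank at most $r$. We may assume $J\ge2$. Let $K$ be the span of $1$ and the functions $s\mapsto\operatorname{ord}_\xi Z_s$, so that $\dim K\le r+1$. Consider the $N\times J\times N$ model
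$$\log p(a,s,b)=\beta(s)+\delta\phi(a,s)+\delta'\phi(b,s),\qquad\beta\in K.\tag{3}$$
For $t>0$,
$$\log Z_s(t)=\log N+\sum_\xi(\operatorname{ord}_\xi Z_s)\log\left|\frac{t-\xi}{1-\xi}\right|,$$
where $\xi$ runs over the roots of the $Z_s$. As a function of $s$ this lies in $K$. By Lemma 1, the model (3) is localized along the complex with facets $\{1,2\}$ and $\{2,3\}$. Some $\phi(\cdot,s)$ is nonconstant, so the divider model is $K$. The $J$ levels have different types. ∎

We will repeatedly use the fact that the points of an affine subspace of dimension at most $r$ are determined by a suitable set of at most $r$ coordinates.

### 3.2 Models containing the main effects

Let $\tau(k,r)$ be the maximum of $\prod_{j=1}^k(1+r_j)$ over nonnegative integers $r_j$ with sum $r$.

**Theorem 1.** *Suppose that a localized model has $|A|=k$, $\dim L(S)\le r+1$, and $F_{\{j\}}\subset L$ for all $j\in A$. Then levels of the same type have identical conditional distributions, and there are at most $\tau(k,r)$ types. The bound is attained for all $k,r\ge1$ and all numbers of levels $I_j\ge2$, $j\in A$.*

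In particular, if $A$ is a single variable with its main effect and the conditional models are all different, then $S$ must be saturated.

*Proof.* Let $\theta_{jv}=1_{\{a_j=v\}}\in L(C)$. If $\sigma$ satisfies Definition 2, then $\theta_{jv}(a)-\theta_{jv}(\sigma a)$ is constant in $a$ and has sum zero. Hence $\sigma$ is the identity.

The *$\theta$-width* of a nonzero $f\in\mathbb R[\Gamma]$ is $\max\gamma(\theta)-\min\gamma(\theta)$, taken over the exponents of $f$. It is additive under multiplication. The $\theta_{jv}$-widths are integers, and that of $Z_s$ is $1$. So exactly one irreducible factor $f_{jv}$ of $Z_s$, counted with multiplicity, has positive $\theta_{jv}$-width.

This factor does not depend on $v$. Otherwise $f_{jv}$ and $f_{jv'}$ would each have $(\theta_{jv}+\theta_{jv'})$-width $1$, while $Z_s$ has width at most $1$. Moreover, $Z_s$ has no other irreducible factor. Such a factor would be homogeneous for the multigrading given by all the $\theta_{jv}$. It would then divide every homogeneous component of $Z_s$, and these components are monomials.

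Give each irreducible factor the color $j$, where $j$ is least such that its $\theta_{j1}$-width is positive. The color does not depend on $s$, and each $Z_s$ has at most one factor of each color, counted with multiplicity. By Lemma 2, the type of $s$ is determined by the multiplicities of at most $r$ fixed irreducibles. If $r_j$ of these have color $j$, there are at most $\prod_j(1+r_j)\le\tau(k,r)$ possibilities.

For sharpness, take a divider with levels $s=(s_1,\dots,s_k)$, $0\le s_j\le r_j$, and the model
$$\log p(a,s,b)=\sum_{j=1}^k\Big(\alpha_j(a_j)+\beta_j(s_j)+\alpha'_j(b_j)+\delta s_j1_{\{a_j=1\}}+\delta's_j1_{\{b_j=1\}}\Big).$$
Summing over $a$ or $b$ produces a product of functions of the individual $s_j$, so the model is localized. Its divider model $\{\sum_j\beta_j(s_j)\}$ has dimension $1+\sum r_j$, and its conditional models are all different. ∎

### 3.3 General log-affine models

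Without main effects, a slice polynomial of fixed size can have arbitrarily many irreducible factors, as $1+t^n$ shows. Nevertheless the order of growth is that of Theorem 1 with $k=\Omega(N)$.

**Theorem 2.** *For every $N\ge2$ there is a constant $c_N$ such that, for all $r\ge0$,*
$$\left(\frac{r+1}{\Omega(N)}\right)^{\Omega(N)}\le J(N,r)\le c_N\,(r+1)^{\Omega(N)}.$$
*For fixed $k\ge1$ and $r\to\infty$,*
$$J(2^k,r)=\binom{r+k}{k}+O(r^{k-1}).$$

Together with the construction (3), this gives the following.

**Corollary 1.** *A localized model with $J$ types satisfies $\dim L(S)\ge(J/c_N)^{1/\Omega(N)}$. For all $N,J\ge2$ there is a localized $N\times J\times N$ model with $J$ types and $\dim L(S)\le1+\Omega(N)J^{1/\Omega(N)}$.*

Every slice polynomial of size $N$ is a specialization of $1+y_1+\dots+y_{N-1}$, so we study the specializations $G_u$ of a fixed Laurent polynomial $G$. Lemmas 3 and 4 show that, in a family of rank $r$ avoiding finitely many subspaces, each irreducible factor of $G$ has $O(r)$ specializations up to monomials. Lemma 5 shows that $\Omega(N)$ factors suffice to determine $u$. In these lemmas $d\ge1$.

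**Lemma 3.** *Let $P,G\in\mathbb Q[y_1^{\pm1},\dots,y_d^{\pm1}]$, with $P$ irreducible and $G\ne0$. There are a constant $c$ and a finite union $Y$ of proper subspaces of $\mathbb Q^d$ with the following property. For each $u'\in\mathbb Z^d\setminus Y$, the vectors $u\in\mathbb Z^d\setminus Y$ such that $P_u$ and $G_{u'}$ share a nontorsion root induce at most $c$ linear forms on $U(P)$.*

*Proof.* Regard $P(y)$ and $G(y')$ as polynomials in $2d$ variables. Start with $W=\mathbb Q^{2d}$. Whenever $W\ne0$ and $P|_W$, $G|_W$ are coprime, replace $W$ by the finitely many proper subspaces given by (BZ). Dimensions decrease, so the process ends with a finite family $\mathcal W$. Every pair $(u,u')$ giving a common nontorsion root lies in a member of $\mathcal W$.

Project the members of $\mathcal W$ to each of the two copies of $\mathbb Q^d$, and let $Y$ be the union of those projections that are proper. It remains to consider $W\in\mathcal W$ for which both projections are onto. Then $P|_W$ and $G|_W$ are nonzero and have a common nonunit factor $R$. We show that $(u,u'),(\tilde u,u')\in W$ implies $u-\tilde u\perp U(P)$. This proves the lemma with $c=|\mathcal W|$.

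The vector $(u-\tilde u,0)\in W$ defines a grading of $\mathbb Q[z^{\pm1}]$ in which $G|_W$ is homogeneous. Hence $R$ is homogeneous and divides every homogeneous component of $P|_W$. So $R$ divides $Q|_W$, where $Q$ is any nonzero homogeneous component of $P$ for the grading by $u-\tilde u$.

Suppose that $P$ is not homogeneous. Then $P\nmid Q$, so $Q$ is not a zero divisor modulo $P$. Since the first projection of $W$ is onto, restriction to $W$ is injective on the exponents of $y$. Thus $\mathbb Q[z^{\pm1}]$ is a free $\mathbb Q[y^{\pm1}]$-module, and $Q|_W$ is not a zero divisor modulo $P|_W$. But $Q|_W$ annihilates the nonzero class of $P|_W/R$, a contradiction. ∎

For a finite set $X\subset\mathbb Z^d$ on which $G_u\ne0$, let $\rho(X)$ be the dimension of the linear span of $\{\operatorname{div}G_u:u\in X\}$. By a *factor* of $G\in\mathbb Z[y^{\pm1}]$ we now mean an irreducible factor in $\mathbb Z[y^{\pm1}]$ with at least two terms. Factors are primitive and irreducible over $\mathbb Q$.

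**Lemma 4.** *Let $0\ne G\in\mathbb Z[y_1^{\pm1},\dots,y_d^{\pm1}]$. There are a constant $c$ and a finite union $Y$ of proper subspaces such that, for each factor $P$ of $G$, every finite set $X\subset\mathbb Z^d\setminus Y$ induces at most $c\rho(X)$ linear forms on $U(P)$.*

*Proof.* We enlarge $Y$ finitely many times, in ways that depend only on $G$. Implied constants also depend only on $G$. First arrange that, for $u\notin Y$, the map $v\mapsto u\cdot v$ is injective on the exponents of $G$ and on those of each factor. Then $G_u\ne0$ and each $P_u$ is primitive.

Put $\rho=\rho(X)$ and choose $u'_1,\dots,u'_\rho\in X$ whose divisors form a basis of the span. Every nonzero root of any $G_u$, $u\in X$, is a root of some $G_{u'_i}$.

*Factors with $\mathsf m(P)>0$.* By (La) we may assume that $\mathsf m(P_u)>0$ for $u\notin Y$. Being primitive, $P_u$ then has a nontorsion root, which it shares with some $G_{u'_i}$. By Lemma 3, $X$ induces $O(\rho)$ forms on $U(P)$. The induced form determines $P_u$ up to a power of $t$, so $\operatorname{div}P_u$ takes $O(\rho)$ values.

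*Factors with $\mathsf m(P)=0$.* Let $G^0$ be their product, with multiplicities. By the previous case, the vectors $\operatorname{div}G^0_u$, $u\in X$, span a space of dimension $O(\rho)$. By (B) and Möbius inversion, up to a unit,
$$G^0=\prod_{v\in E}(y^v-1)^{e_v}.$$
Here the $e_v$ are nonzero integers and $E$ is a finite set of nonzero vectors, no two of which agree up to sign. We may assume that the numbers $|u\cdot v|$, $v\in E$, are positive and distinct for $u\notin Y$.

The vectors $\operatorname{div}(t^n-1)$, $n\ge1$, are linearly independent. In this basis, $\operatorname{div}G^0_u$ has support $\{|u\cdot v|:v\in E\}$. The union of the supports of a family of vectors is already covered by a maximal independent subfamily. Hence each $u\cdot v$ takes $O(\rho)$ values on $X$. Finally, $P$ divides $y^v-1$ for some $v\in E$, so $U(P)=\mathbb Qv$. ∎

**Lemma 5.** *Let $G$ have nonnegative integer coefficients, with $G(\mathbf 1)=N$ and $U(G)=\mathbb Q^d$.*

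1. *There are at most $\Omega(N)$ factors $P$ of $G$ whose spaces $U(P)$ together span $\mathbb Q^d$.*
2. *If $N=2^k$ and fewer than $k$ factors do not suffice, then $G$ is a monomial times $\prod_{j=1}^k(1+y^{v_j})$ for some $v_1,\dots,v_k$.*

*Proof.* Let $P_1,\dots,P_l$ be the factors with $|P_j(\mathbf 1)|>1$, listed with multiplicity. If $c_0$ is the content of $G$, then $N=c_0\prod_j|P_j(\mathbf 1)|$, so $l\le\Omega(N)$.

Let $u\in\mathbb Z^d$ be orthogonal to all $U(P_j)$. Then $(P_j)_u$ is $P_j(\mathbf 1)$ times a power of $t$, so $N$ divides every coefficient of $G_u$. These coefficients are nonnegative with sum $N$, so $G_u$ has a single term. There is no cancellation, and therefore $u\perp U(G)$. Thus $u=0$, which proves part 1.

In part 2 we have $l=k$ and $|P_j(\mathbf 1)|=2$. For each $j$ choose a nonzero $u_j\in\mathbb Z^d$ orthogonal to $U(P_i)$ for all $i\ne j$. It is not orthogonal to $U(P_j)$. Since $2^{k-1}$ divides $G_{u_j}$, the form $u_j$ takes exactly two values on the exponents of $G$. So $\Lambda=(u_1,\dots,u_k):\mathbb R^d\to\mathbb R^k$ maps these exponents to vertices of a box.

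The image under $\Lambda$ of the Newton polytope of $P_j$ is a nondegenerate segment in direction $j$. The image of the Newton polytope of $G$ therefore has a $k$-dimensional box as a Minkowski summand, and so has at least $2^k$ vertices. As $G(\mathbf 1)=2^k$, we obtain
$$G=\sum_{\epsilon\in\{0,1\}^k}y^{v(\epsilon)},$$
with exactly one exponent $v(\epsilon)$ over each vertex.

Fix all coordinates of $\epsilon$ except $i$ and $j$. The convex hull of the four resulting exponents is a face of the Newton polytope of $G$, exposed by a combination of the $u_h$ with $h\ne i,j$. This combination is constant on the Newton polytope of $P_i$, which is therefore a summand of the face.

If the face were a tetrahedron, each summand would be a point or a homothetic copy of it. The Newton polytope of $P_i$ is neither, because $u_i$ is nonconstant on it and $u_j$ is constant on it. So the four exponents are affinely dependent, and applying $\Lambda$ shows that they satisfy the parallelogram relation. All mixed second differences of $v(\epsilon)$ thus vanish. Hence $v(\epsilon)$ is affine in $\epsilon$, which proves part 2. ∎

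*Proof of Theorem 2.* For the lower bound, apply Theorem 1 to $\Omega(N)$ variables whose numbers of levels are the prime factors of $N$, and use $1+\lfloor r/k\rfloor\ge(r+1)/k$. The case $r=0$ is trivial.

For the upper bound, we claim that every $G$ as in Lemma 5 admits a constant $c_G$ such that
$$|X|\le c_G\,(1+\rho(X))^{\Omega(N)}\qquad\text{for all finite }X\subset\mathbb Z^d.\tag{4}$$
We use induction on $d$, the case $d=0$ being trivial. Take $Y$ and $c$ from Lemma 4. By Lemma 5, a vector $u$ is determined by the forms it induces on at most $\Omega(N)$ spaces $U(P)$. Hence $|X\setminus Y|\le(1+c\rho(X))^{\Omega(N)}$.

For each subspace $W$ making up $Y$, the polynomial $G|_W$ has nonnegative integer coefficients with sum $N$. Its exponents are the images of those of $G$ under a surjective linear map, so $U(G|_W)$ is the whole space. The induction hypothesis bounds $|X\cap W|$, and (4) follows.

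Now take $G=1+y_1+\dots+y_{N-1}$. Given a set of slice polynomials of rank at most $r$, represent each member as $G_u$ for one $u$. The resulting set $X$ has $\rho(X)\le r+1$. Proposition 1 and (4) give the upper bound.

Finally let $N=2^k$. Call a polynomial *split* if it is a power of $t$ times $\prod_{j=1}^k(1+t^{n_j})$ with all $n_j\ge0$. If no $G_u$ with $u\in X$ is split, the same induction proves (4) with exponent $k-1$. Indeed, at each step either $k-1$ factors suffice, or part 2 of Lemma 5 shows that all $G_u$ are split and $X$ is empty. So a set of rank at most $r$ has $O(r^{k-1})$ members that are not split.

A split slice polynomial is described by the multiplicities $e_n$ of the binomials $1+t^n$, $n\ge1$, where $\sum e_n\le k$. The divisors of these binomials are independent, since a primitive $2n$-th root of unity is a root of $1+t^n$ and of no earlier one. In a set of rank at most $r$, the split members are therefore determined by at most $r$ of the $e_n$. Their number is at most $\binom{r+k}{k}$, and allowing all $n_j\in\{0,\dots,r\}$ attains this value. ∎

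## 4 Small and large slices

### 4.1 Necessity of saturation

**Theorem 3.** *If $N\in\{2,3\}$, then $J(N,r)=r+1$ for all $r$. Hence, in a localized model with $N\le3$, a divider whose levels all have different types is saturated. For every $N\ge4$ there is a localized $N\times4\times N$ model with four types and an unsaturated divider.*

*Proof.* For $N\le3$ it suffices to show that the divisors of all slice polynomials of size $N$ are affinely independent. For $N=2$ the polynomials are $2$ and $1+t^n$, and this was just shown.

Let $N=3$, and let $Z$ be a slice polynomial other than $3$ and the $\Phi_3(t^d)$. We claim that $Z=f$ or $Z=\Phi_3(t^d)f$, where $f$ is irreducible and has no root on the unit circle. For $2+t^n$ and its reciprocal $1+2t^n$, this follows from Eisenstein's criterion.

For $Z=1+t^l+t^n$ with $0<l<n$, put $d=\gcd(l,n)$. If $\xi$ is a root with $|\xi|=1$, then $\xi^l$ and $\xi^n$ are the two primitive cube roots of unity. So $\xi^d$ is a primitive cube root of unity, and $\Phi_3(t^d)$ divides $Z$. The root is simple because $l\xi^l+n\xi^n\ne0$. The claim now follows from (Lj).

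Next we show that $f$ determines $Z$. If $f(1)=3$, then $Z=f$. Otherwise $f(1)=1$ and $Z=\Phi_3(t^d)f$, with $f$ a polynomial in $t^d$. Suppose that $f=g(t^{hd})$ with $h\ge2$. The coefficient of $t^j$ in $g$ is then the coefficient of $t^{d+jhd}$ in $Z$, and so is nonnegative. Together with $g(0)=g(1)=1$, this forces $g=1$, a contradiction. Thus $d$ is the greatest common divisor of the exponents of $f$.

Each such $Z$ therefore has a root shared with no other slice polynomial of size $3$, and cannot occur in an affine relation. The divisors of the $\Phi_3(t^d)$ are linearly independent, as one sees from primitive $3d$-th roots of unity. This settles $N=3$.

For $N\ge4$, put $g_n=1+t+\dots+t^{n-1}$ and recall that $\Phi_6=1-t+t^2$. For $n\ge2$,
$$g_n\Phi_6=1+\sum_{j=2}^{n-1}t^j+t^{n+1}.$$
Let $g=g_N$ and $h=g_2+t^3g_{N-2}$. Then $g,\ g\Phi_6,\ h,\ h\Phi_6$ are slice polynomials of size $N$. They have four different degrees and rank at most $2$. The model (3) has the required properties. ∎

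### 4.2 Dividers with few parameters

**Theorem 4.** *For all $N\ge2$ and $r\ge1$,*
$$\left(1+\left\lfloor\frac{\log N}{r\log6}\right\rfloor\right)^r\le J(N,r)\le\left(1+\frac{\log N}{\log\lambda_0}\right)^r.$$

Since $\log2/\log\lambda_0<2.5$, Example 1 is within a factor $2.5$ of optimal. The lower bound holds even for prime $N$.

For nonzero $f,g\in\mathbb Z[t]$, put $\operatorname{ht}(f,g)=\int\log\max(|f|,|g|)$, where integrals are means over the unit circle. For coprime $f,g$ this is a height of $f/g$ of the kind studied by Moriwaki (2000). We will extend it to a seminorm, as Allcock and Vaaler (2009) did for the Weil height. The following lemma is a case of the known several-variable form of (S) (see Schinzel, 2000).

**Lemma 6.** *If $f,g\in\mathbb Z[t]$, $f(0)g(0)\ne0$ and $f\ne\pm g$, then $\operatorname{ht}(f,g)\ge\log\lambda_0$.*

*Proof.* If $g=\pm f^*$, then $\operatorname{ht}(f,g)=\mathsf m(f)$ and (S) applies. Otherwise put $q_n=f+t^ng$. For large $n$ we have $q_n^*=g^*+t^{n+\deg g-\deg f}f^*$. Comparing terms of low degree gives $q_n\ne\pm q_n^*$, so $\mathsf m(q_n)\ge\log\lambda_0$. By (La), $\mathsf m(q_n)$ tends to $\mathsf m\big(f(y_1)+y_2g(y_1)\big)$. This equals $\operatorname{ht}(f,g)$ by Jensen's formula. ∎

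*Proof of Theorem 4.* Let $\mathcal Z$ be a set of at least two slice polynomials of size $N$ with rank at most $r$. Let $\pi_1,\dots,\pi_l$ be the primes of $\mathbb Z[t]$ dividing its members, rational primes included. Let $e(Z)\in\mathbb Z^l$ be the vector of multiplicities of $Z$. Define a seminorm on $\mathbb R^l$ by
$$\|e\|=\frac12\sum_i|e_i|\,\mathsf m(\pi_i)+\frac12\int\Big|\sum_ie_i\log|\pi_i|\Big|.$$

For distinct $Z,Z'\in\mathcal Z$, write $Z=hf$ and $Z'=hg$ with $f,g$ coprime in $\mathbb Z[t]$. The identity $2\max(\alpha,\beta)=\alpha+\beta+|\alpha-\beta|$ gives
$$\|e(Z)-e(Z')\|=\operatorname{ht}(f,g)=\operatorname{ht}(Z,Z')-\mathsf m(h).$$
This is at least $\varepsilon=\log\lambda_0$ by Lemma 6. It is at most $\log N$, because $|Z|,|Z'|\le N$ on the unit circle and $\mathsf m(h)\ge0$.

After translating and factoring out the null space of the seminorm, we have $|\mathcal Z|$ points in a normed space of dimension $r'\le r$, with mutual distances in $[\varepsilon,\log N]$. Let $B$ be the disjoint union of the open balls of radius $\varepsilon/2$ about these points. Then $B-B$ lies in the ball of radius $\varepsilon+\log N$. The Brunn–Minkowski inequality gives $\operatorname{vol}(B-B)\ge2^{r'}\operatorname{vol}B$. Hence $|\mathcal Z|\,\varepsilon^{r'}\le(\varepsilon+\log N)^{r'}$, which proves the upper bound.

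For the lower bound, let $k=\lfloor\log N/(r\log6)\rfloor$. Since $N\ge2^{kr}3^{kr}$, there are nonnegative integers $\alpha,\beta$ with $N=\alpha2^{kr}+\beta3^{kr}$. For $e\in\{0,\dots,k\}^r$ put
$$Z_e=\Big(\alpha\prod_{j=1}^r(1+t^j)^k+\beta\prod_{j=1}^r(1+t^j+t^{2j})^k\Big)\prod_{j=1}^r\Phi_6(t^j)^{e_j}.$$
We have $(1+t)\Phi_6=1+t^3$, $(1+t+t^2)\Phi_6=1+t^2+t^4$ and $\Phi_6(1)=1$. So each $Z_e$ is a slice polynomial of size $N$. Primitive $6j$-th roots of unity show that the divisors of the $\Phi_6(t^j)$ are independent. The $(k+1)^r$ polynomials are therefore distinct, and their rank is at most $r$. ∎

## 5 Markov bases of localized models

Hara, Sei and Takemura (2012) also localized the computation of Markov bases. This remains possible without saturation, so the models constructed above also allow locally constructed conditional tests. The argument is an instance of the lifting method of Rauh and Sullivant (2016).

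Let $\mathcal M(L)$ be localized, with two components $C_1,C_2$, divider $S$, and integer sufficient statistics. Lemma 1 and the factorization of $p$ give $L=L(C_1)+L(C_2)$. Hence $\mathcal M(L+F_S)$ is an HSM, and their Theorem 3 constructs a Markov basis $\mathcal B^+$ for it from its two marginal models.

Let $\mathcal B(S)$ be a Markov basis of $\mathcal M(L(S))$ on the marginal table. For $z=z^+-z^-\in\mathcal B(S)$, let $\operatorname{Lift}(z)$ be the set of moves of $\mathcal M(L)$ whose positive and negative parts have $S$-marginals $z^+$ and $z^-$. These moves have the same degree as $z$.

**Proposition 2.** *$\mathcal B^+\cup\bigcup_{z\in\mathcal B(S)}\operatorname{Lift}(z)$ is a Markov basis of $\mathcal M(L)$.*

*Proof.* Suppose that $x_S\ge z^-$, and choose a nonnegative integer table $x^-\le x$ with $S$-marginal $z^-$. Since $z$ is orthogonal to $L(S)$, (2) applied to $C_1$ gives
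$$\prod_sZ_s^{z^-(s)}=\prod_sZ_s^{z^+(s)}.$$
The $L(C_1)$-statistic of $x^-$ is an exponent on the left, and hence on the right. So some $C_1$-table with $S$-marginal $z^+$ has the same statistic. The same holds for $C_2$. Pairing the observations of these two tables within each level of $S$ gives a table $x^+$ with $x^+-x^-\in\operatorname{Lift}(z)$. The argument applies equally to $-z$.

Now let $x,x'$ lie in one fiber. Connect $x_S$ to $x'_S$ by moves of $\mathcal B(S)$ and lift each step. The resulting table lies in the same fiber of $\mathcal M(L+F_S)$ as $x'$, and is connected to $x'$ by $\mathcal B^+$. ∎

## 6 Example

We illustrate Theorem 3 with $N=5$, where a slice cannot be recoded as a product of smaller variables. Consider a $5\times2\times2\times5$ table with $s=(s_1,s_2)$ and the model
$$\log p(a,s,b)=\beta_1(s_1)+\beta_2(s_2)+\delta\phi(a,s)+\delta'\phi(b,s),$$
with the following scores $\phi(a,s)$.

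| $s$ | $a=1$ | $a=2$ | $a=3$ | $a=4$ | $a=5$ | slice polynomial |
|---|---|---|---|---|---|---|
| 00 | 0 | 1 | 2 | 3 | 4 | $g$ |
| 01 | 0 | 2 | 3 | 4 | 6 | $g\Phi_6$ |
| 10 | 0 | 1 | 3 | 4 | 5 | $h$ |
| 11 | 0 | 3 | 3 | 5 | 7 | $h\Phi_6$ |

The scores contain a three-factor interaction. Nevertheless $Z_{00}Z_{11}=Z_{01}Z_{10}$, so $s_1$ and $s_2$ are marginally independent for all parameter values. Formula (1) becomes
$$\hat p(a,s,b)=\frac{\hat p(a,s)\,\hat p(s,b)}{x(s_1)\,x(s_2)/n^2},$$
where each factor in the numerator is fitted on its own three-way table.

The basic move of the $2\times2$ divider lifts to moves of degree two. One of them replaces the observations $(2,00,1),(5,11,2)$ by $(3,01,2),(5,10,2)$. It preserves both score sums, since $1+7=3+5$ and $0+3=2+1$.

## 7 Concluding remarks

We have determined the order of the number of types that an unsaturated divider can carry, when either the slice size or the number of divider parameters is fixed. For a fixed prime slice size and levels of different types, the saturation required of an HSM costs at most a constant factor in dimension. For a composite slice size, the dimension can be reduced to order $J^{1/\Omega(N)}$ and no further.

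The exponent $\Omega(N)$ depends on the absence of offsets. If arbitrary known positive cell weights are allowed in (3), then $Z_s$ can be any product of $N-1$ factors from $t+1,\dots,t+r+1$. This gives $\binom{r+N-1}{N-1}$ types with $r$ free divider parameters. Theorem 2 therefore cannot follow from a dimension count that ignores the integrality of the coefficients.

Our proof gives no useful value for $c_N$, and the bounds do not match when $N$ and $r$ grow together. We also do not know whether $J(N,1)/\log N$ converges. By Example 1 and Theorem 4, its upper limit lies between $1/\log2$ and $1/\log\lambda_0$.
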